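\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Finite History Stacks Represent Entire Trajectories for Analytic Deep Neural Networks With Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent learning (CL) replaces a trajectory by a history stack. For a
deep neural network (DNN), the value of a sample depends on weights that
are unknown when the sample is discarded, and existing analyses assume a
rank condition that can fail in practice. This paper justifies the stack
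with no excitation condition, provided that the activations are real
analytic and that the weights and data lie in compact sets. The main result
extends the logarithmic determinant inequality of recursive least squares
to every such model, uniformly over the weights. Two recording laws follow.
The first is randomized, has a fixed number of slots, and requires
maximization over the weights. For data independent of its coin flips, at
any given time and with high probability, it reproduces the squared error
and the Jacobian Gramian of the whole record within a factor $1\pm\gamma$
at all weights simultaneously. The second is deterministic, needs only the
current weights, and is valid in closed loop. It records
$O(\log(1/\delta))$ samples over an infinite horizon and keeps the
prediction error below $1+\gamma$ times the larger of $\delta$ and the
largest recorded error. The constants are independent of the trajectory
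but are not explicit. Examples show that neither analyticity nor the weight
bound can be dropped, and that the number of slots can be exponential in
the state dimension.
\end{abstract}

\begin{IEEEkeywords}
Adaptive control, concurrent learning, deep neural networks, finite
excitation, history stack, real analytic functions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{daptive} controllers built on deep neural networks (DNNs)
can update every layer in real time while guaranteeing tracking
\cite{Patil2022,PatilComposite}. When a model of the plant is also wanted,
concurrent learning (CL) adds a term that replays a history stack of
recorded samples \cite{Chowdhary2013}. This idea was carried over to all
layers of a DNN in \cite{Hart2025} and combined with momentum by Papi and
Patil \cite{Papi2026}. All such methods rest on the premise that a bounded
number of samples can stand for an arbitrarily long trajectory.

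For models that are linear in the parameters, the premise follows from two
facts. The leverage scores of the samples sum to at most the number of
parameters, and their online versions sum to at most a logarithmic
determinant \cite{LaiWei1982,Abbasi2011}. A small weighted subset
reproduces the Gramian of the whole record \cite{Batson2012}, such a subset
can be maintained online \cite{Kelner2013,Kyng2017}, and a stack can be
judged by its singular values \cite{Chowdhary2011}. However, the Gramian of
a DNN changes with the weights. The analysis in \cite{Papi2026} assumes
that it stays positive definite at all future estimates, whereas the
replacement rule used there tests only the present estimate, and the
reported simulation ends with numerical rank $182$ out of $702$. This
raises a question that precedes the choice of an update law. Can a bounded
stack retain what a trajectory says about \emph{all} weights, including
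those at which the Gramian is singular?

Nonlinear counterparts of the two linear quantities have been studied. The
total sensitivity of Langberg and Schulman controls the size of weighted
subsets \cite{Langberg2010,Feldman2011}, and the eluder dimension of Russo
and Van Roy \cite{Russo2013} controls online subsampling \cite{Kong2021}.
These theories require a bound on the quantity in question. The eluder
dimension is logarithmic in the accuracy for generalized linear models
with a strictly increasing link \cite{Russo2013}, but there are negative
results for rectified units \cite{Li2022} and for logistic regression with
unbounded weights \cite{Munteanu2018}. For analytic models, finitely many
generic experiments identify whatever is identifiable \cite{Sontag2002},
and Bernstein-type inequalities compare norms on fixed domains
\cite{Roytwarf1997}. The weights of a deep $\tanh$ network at which the
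parameter derivatives are independent over the whole input space were
recently characterized in \cite{Grohs2026}. These statements do not bound
either quantity along an arbitrary trajectory.

The obstruction is that a trajectory can come arbitrarily close to a set
on which different networks agree, so a useful estimate must hold in
relative terms at every scale. Polynomial approximation does not achieve
this. Approximating a DNN with $2n$ inputs to accuracy $\delta$ takes on
the order of $\log^{2n}(1/\delta)$ features, and the linear theory then
gives a count of order $\log^{2n+1}(1/\delta)$, as for Gaussian kernels
\cite{Srinivas2010}. The exponent is $13$ for the vehicle in
\cite{Papi2026}, and nothing is obtained at $\delta=0$.

This paper proves that both linear facts hold for every real analytic model
on a compact domain (Theorem~\ref{thm:log} and Lemma~\ref{lem:total}). To
the author's knowledge, neither was known, even for $\tanh$ networks with
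one hidden layer. The proof removes the weights one at a time. Weierstrass
preparation with parameters, in the manner of Denef and van den Dries
\cite{Denef1988}, makes the model polynomial in one weight. The
Cauchy--Binet formula then trades that weight for an analytic model whose
data are tuples of samples. Three consequences are developed. A randomized
stack of fixed size represents the loss and the Gramian of any
coin-independent record at all weights, with high probability
(Theorem~\ref{thm:fixed}). A deterministic law with tolerance $\delta$
records $O(\log(1/\delta))$ samples in total (Theorem~\ref{thm:threshold}).
In closed loop, this law bounds the function approximation error by the
recorded error and the observer accuracy, for any update law that keeps
the weights in the given compact set (Theorem~\ref{thm:loop}). No rank,
genericity, or initialization condition is imposed on the network. The
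results concern memory: the constants are not explicit, and no claim is
made that a gradient or momentum law fits the stack.

\subsection{Notation}
The Euclidean norm is written $\norm{\cdot}$, and $A\preceq B$ means that
$B-A$ is positive semidefinite. Logarithms are natural, $0/0\triangleq0$,
and a maximum over the empty set is zero. An \emph{analytic family} is a map
$F:\Z\times\Xi\to\R^n$, with $\Z$ and $\Xi$ compact subsets of Euclidean
spaces, that extends real analytically to an open neighborhood of
$\Z\times\Xi$. Points of $\Z$ are called samples and points of $\Xi$
parameters. The letter $C$ denotes a finite constant that depends only on
the family and its domain, and may change between occurrences.

\section{Problem Formulation and Control Design}\label{sec:problem}
\subsection{System Model}
The plant, controller, and observer are those of \cite{Hart2025,Papi2026}.
The plant is
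\begin{equation}
\ddot x=f(X)+u,\qquad X\triangleq[x^\top,\dot x^\top]^\top\in\R^{2n},
\label{eq:plant}
\end{equation}
with $f$ unknown and continuously differentiable. The reference $x_d$ and
its first two derivatives are bounded and continuous. For a gain
$\alpha_1>0$, let $e\triangleq x-x_d$, $r\triangleq\dot e+\alpha_1e$, and
$\zeta\triangleq[e^\top,r^\top]^\top$. Fix $\chi>0$ and a closed ball
$\Omega$ that contains $X$ whenever $\norm{\zeta}\le\chi$. The drift is
modeled by a DNN $\Psi(X,\theta)$ with weights in
$\Theta\triangleq\{\theta\in\R^{n_\theta}:\norm{\theta}\le\bar\theta\}$ and
Jacobian $\J\triangleq\partial\Psi/\partial\theta$.

\begin{assumption}\label{ass:analytic}
The map $\Psi$ is real analytic on a neighborhood of $\Omega\times\Theta$.
\end{assumption}

Assumption~\ref{ass:analytic} is in force throughout. It holds for
feedforward networks of any depth and width, with or without skip
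connections, whose activations are $\tanh$, logistic, softplus, swish, or
GELU. The best uniform approximation error is
\begin{equation}
\bar\varepsilon\triangleq\min_{\theta\in\Theta}\max_{X\in\Omega}
\norm{f(X)-\Psi(X,\theta)},
\end{equation}
and $\theta^*$ denotes any minimizer.

\subsection{Control Law and Closed-Loop Error System}
Given an estimate $\hat\theta(t)\in\Theta$ and a gain $k_1>0$, the input is
\begin{equation}
u=\ddot x_d-\Psi(X,\hat\theta)-k_1r-e-\alpha_1\dot e .
\label{eq:control}
\end{equation}
With $\tilde f\triangleq f(X)-\Psi(X,\hat\theta)$, the errors obey
\begin{equation}
\dot e=r-\alpha_1e,\qquad \dot r=\tilde f-k_1r-e .
\label{eq:errors}
\end{equation}
Let $\bar f\triangleq\max_{\Omega\times\Theta}\norm{f-\Psi}$. While
$\norm{\zeta}\le\chi$, the derivative $\dot X$ is bounded, so
$\norm{\frac{d}{dt}f(X)}\le\delta_f$ for a constant $\delta_f$ that does
not depend on how $\hat\theta$ is generated.

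\subsection{Observer and Recorded Samples}
An estimate $y$ of $f(X)$ is produced from $\tilde r\triangleq r-\hat r$ by
\begin{equation}
\begin{aligned}
\dot{\hat r}&=y+u-\ddot x_d+\alpha_1\dot e+\alpha_2\tilde r,
\qquad \hat r(t_0)=r(t_0),\\
y&=k_\Delta\tilde r+(k_\Delta\alpha_2+1)\int_{t_0}^t\tilde r\,d\tau .
\end{aligned}
\label{eq:observer}
\end{equation}
For a prescribed accuracy $\delta_\Delta\in(0,1]$, select the gains so that
\begin{equation}
k_1\ge2\alpha_1,\quad 2\alpha_1k_1\chi^2>\bar f^{\,2},\quad
\min\{\alpha_2,k_\Delta\}>\frac{\delta_f}{\delta_\Delta}.
\label{eq:gains}
\end{equation}

\begin{lemma}\label{lem:loop}
Let \eqref{eq:gains} hold, let $\norm{\zeta(t_0)}<\chi$, and let
$\hat\theta$ be piecewise continuous with values in $\Theta$. Then
$\norm{\zeta(t)}<\chi$ for all $t\ge t_0$, and almost everywhere
\begin{equation}
\tfrac{d}{dt}\norm{\zeta}^2\le-2\alpha_1\norm{\zeta}^2
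+\norm{\tilde f}^2/k_1 .
\label{eq:iss}
\end{equation}
Moreover, there is a time $t_\Delta$, independent of $\hat\theta$, such
that $\norm{f(X)-y}\le\delta_\Delta$ for all $t\ge t_\Delta$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:iss} follows from \eqref{eq:errors}, from
$2r^\top\tilde f\le k_1\norm{r}^2+\norm{\tilde f}^2/k_1$, and from
$k_1\ge2\alpha_1$. While $\norm{\zeta}\le\chi$, it gives
$\norm{\zeta}^2\le\max\{\norm{\zeta(t_0)}^2,\bar f^{\,2}/(2\alpha_1k_1)\}
<\chi^2$, so the value $\chi$ is never reached. With
$\tilde\Delta\triangleq f(X)-y$, \eqref{eq:observer} yields
$\dot{\tilde r}=\tilde\Delta-\alpha_2\tilde r$ and
$\dot{\tilde\Delta}=\frac{d}{dt}f(X)-\tilde r-k_\Delta\tilde\Delta$.
Hence, with $\lambda_o\triangleq\min\{\alpha_2,k_\Delta\}$, the norm of
$(\tilde r,\tilde\Delta)$ is at most
$e^{-\lambda_o(t-t_0)}\max_\Omega\norm{f}+\delta_f/\lambda_o$, and the last
claim follows from \eqref{eq:gains}.
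\end{proof}

For $t\ge t_\Delta$, the sample $z\triangleq(X,y)$ therefore lies in the
compact set $\Omega\times\{y:\norm{y}\le1+\max_\Omega\norm{f}\}$. Two
analytic families on this set are of interest:
\begin{align}
F_0(z,\theta)&\triangleq y-\Psi(X,\theta),\label{eq:F0}\\
F_1(z,(\theta,v_0,v))&\triangleq v_0F_0(z,\theta)+\J(X,\theta)v,
\label{eq:F1}
\end{align}
where $\theta\in\Theta$, $|v_0|\le1$, and $\norm{v}\le1$. Up to sign, $F_0$
is the input reconstruction error that drives the CL terms in
\cite{Hart2025,Papi2026}. The family $F_1$ also contains every direction
of the Jacobian.

\section{History Stack Recording Laws}\label{sec:laws}
Both laws are stated for an arbitrary analytic family $F$. Consider a
finite list of samples $z_k$ with masses $w_k>0$. Unit masses give the
ordinary squared error, and geometrically increasing masses model
forgetting. The loss of the list and the \emph{sensitivity}
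\cite{Langberg2010} of its $k$th entry are
\begin{equation}
\begin{aligned}
L(\xi)&\triangleq\sum_k w_k\norm{F(z_k,\xi)}^2,\\
s_k&\triangleq\sup_{\xi\in\Xi}\frac{w_k\norm{F(z_k,\xi)}^2}{L(\xi)} .
\end{aligned}
\label{eq:sens}
\end{equation}

The \emph{replacement law} has $N$ slots. Each arriving sample is appended
to the stack with its mass. While the stack holds $N+1$ entries, their
sensitivities are computed from the stack alone, the oldest entry of
least sensitivity is selected, and a fair coin decides whether that entry
is deleted or has its mass doubled. This is a nonlinear version of the
resparsification scheme in \cite{Kelner2013,Kyng2017}. Evaluating
\eqref{eq:sens} requires a global maximization over $\Xi$.

The \emph{threshold law} uses no masses and never deletes. Let $M(\xi)$ be
the largest value of $\norm{F(z_i,\xi)}$ over the samples $z_i$ currently
in the stack, and fix $\gamma,\delta\in(0,1]$. A presented sample $z$ is
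recorded if
\begin{equation}
\norm{F(z,\xi)}\ge(1+\gamma)\max\{\delta,M(\xi)\}
\label{eq:trigger}
\end{equation}
for some $\xi$ in a test set, which may change over time. For $F=F_0$ and
the test set $\{\hat\theta(t)\}$, only forward passes of the current
network are needed.

\section{Memory and Stability Analysis}\label{sec:analysis}
\subsection{A Logarithmic Inequality for Analytic Models}
For any vector-valued map $F$ on a product of sets $\Z\times\Xi$, let
$D(F)\in[0,\infty]$ be the least constant such that
\begin{multline}
\sum_{k=1}^T\ \sup_{\xi\in\Xi}\
\frac{w_k\norm{F(z_k,\xi)}^2}{1+\sum_{j\le k}w_j\norm{F(z_j,\xi)}^2}\\
\le D(F)\log\Big(1+\sum_{k=1}^Tw_k\Big)
\label{eq:log}
\end{multline}
for all $T$, all $z_k\in\Z$, and all $w_k\ge0$. The supremum is inside the
sum, so each sample is tested at the parameter for which it is most
informative. For a linear model, finiteness of $D(F)$ is the inequality of
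\cite{LaiWei1982,Abbasi2011}.

\begin{lemma}\label{lem:rules}
The following rules hold.
\begin{enumerate}
\item[(a)] $D(F)$ is at most the sum of the values of $D$ on the components
of $F$. If finitely many products $\Z_i\times\Xi_i$ cover $\Z\times\Xi$,
then $D(F)\le\sum_iD(F|_{\Z_i\times\Xi_i})$.
\item[(b)] If $F'(z,\xi)=F(\varphi(z),\psi(\xi))$ for arbitrary maps
$\varphi$ and $\psi$, then $D(F')\le D(F)$.
\item[(c)] If $c\ge1$, $0\le h(z)\le c$, and
$c^{-1}h\norm{F}\le\norm{F'}\le c\,h\norm{F}$, then $D(F')\le c^6D(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Deleting terms from a denominator in \eqref{eq:log} increases the fraction.
For the first part of (a), split the numerator into components and keep
only the same component below. For the second part, when
$(z_k,\xi)\in\Z_i\times\Xi_i$, keep only the samples in $\Z_i$. Rule (b)
is immediate. In (c), each fraction for $F'$ is at most $c^4$ times the
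fraction for $F$ with masses $w_kh(z_k)^2$, and
$\log(1+c^2W)\le c^2\log(1+W)$ for $W\ge0$.
\end{proof}

The next lemma eliminates parameters that enter linearly, at the price of
passing to tuples of samples.

\begin{lemma}\label{lem:eliminate}
Let $a:\Z\times\Xi'\to\R^m$ and
$F(z,(\xi',v))\triangleq a(z,\xi')^\top v$ for $\norm{v}\le1$. For
$1\le q\le m$, let $A_q((z_1,\dots,z_q),\xi')$ be the vector of all
$q\times q$ minors of $[a(z_1,\xi'),\dots,a(z_q,\xi')]$, viewed as a map on
$\Z^q\times\Xi'$. Then
\begin{equation}
D(F)\le\sum_{q=1}^m q\,D(A_q).
\label{eq:eliminate}
\end{equation}
\end{lemma}
\begin{proof}
Fix a list and a parameter $\xi'$. Write $a_k\triangleq a(z_k,\xi')$ and
$P_k\triangleq I_m+\sum_{j\le k}w_ja_ja_j^\top$. For $\norm{v}\le1$, the
$k$th denominator in \eqref{eq:log} is at least $v^\top P_kv$. By the
Cauchy--Schwarz inequality and the matrix determinant lemma, the $k$th
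fraction is at most
\begin{equation}
w_ka_k^\top P_k^{-1}a_k=\frac{\det P_k-\det P_{k-1}}{\det P_k}.
\label{eq:leverage}
\end{equation}
For a set $S$ of indices, let $w_S\triangleq\prod_{j\in S}w_j$, and let
$z_S$ list the samples of $S$ in order. Expanding in principal minors and
using the Cauchy--Binet formula gives
\begin{equation}
\det P_k=1+\sum_{q=1}^m\ \sum_{\substack{S\subset\{1,\dots,k\}\\|S|=q}}
w_S\norm{A_q(z_S,\xi')}^2 .
\label{eq:binet}
\end{equation}
For each $q$, order the $q$-element sets by their largest element, breaking
ties in any fixed way. The numerator in \eqref{eq:leverage} consists of the
terms of \eqref{eq:binet} with $\max S=k$. For each such $S$, the
denominator contains the terms of all $q$-element sets $S'\le S$. Hence
\eqref{eq:leverage} is at most
\begin{equation*}
\sum_{q=1}^m\ \sum_{\substack{|S|=q\\ \max S=k}}\ \sup_{\xi'\in\Xi'}
\frac{w_S\norm{A_q(z_S,\xi')}^2}
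{1+\sum_{S'\le S}w_{S'}\norm{A_q(z_{S'},\xi')}^2},
\end{equation*}
which depends on neither $\xi'$ nor $v$. After summation over $k$, the
terms with a given $q$ form the left side of \eqref{eq:log} for $A_q$ and
the list $(z_S,w_S)$. With $W\triangleq\sum_kw_k$, the total mass of that
list is at most $W^q$, and $\log(1+W^q)\le q\log(1+W)$. This proves
\eqref{eq:eliminate}.
\end{proof}

Three classical facts about the ring of germs of real analytic functions at
a point are used \cite{Ruiz1993}. The ring is Noetherian. By Krull's
theorem, a germ that lies in $\mathcal I+\mathfrak m^k$ for every $k$ lies
in the ideal $\mathcal I$, where $\mathfrak m$ is the maximal ideal. By the
Weierstrass preparation theorem, a germ that does not vanish identically on
the last coordinate axis is a nonvanishing germ times a polynomial in the
last coordinate, with coefficients analytic in the other coordinates.

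\begin{theorem}\label{thm:log}
Every analytic family $F$ satisfies $D(F)<\infty$. In particular,
\eqref{eq:log} holds with a finite constant for the families
\eqref{eq:F0} and \eqref{eq:F1} of every DNN that satisfies
Assumption~\ref{ass:analytic}.
\end{theorem}
\begin{proof}
Let $\Xi\subset\R^p$. The proof is by induction on $p$, simultaneously for
samples and outputs of all dimensions. Since
$w_k/(1+W_k)\le\log(1+W_k)-\log(1+W_{k-1})$ for
$W_k\triangleq\sum_{j\le k}w_j$, the constant map $1$ has $D\le1$. The case
$p=0$ then follows from Lemma~\ref{lem:rules}(c).

Let $p\ge1$. By compactness and Lemma~\ref{lem:rules}(a), it suffices to
take $F$ scalar and to show that each point of $\Z\times\Xi$ has a product
neighborhood on which $D$ is finite. Move the point to the origin and
expand $F(z,\xi)=\sum_\nu c_\nu(z)\xi^\nu$ over multi-indices $\nu$. If the
germ of $F$ is zero, there is nothing to prove.

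Preparation cannot be applied directly, because $F(0,\cdot)$ may vanish
identically. This is repaired as in \cite{Denef1988}. Choose distinct
$\nu_1,\dots,\nu_l$ such that $c_{\nu_1},\dots,c_{\nu_l}$ generate the same
ideal as all the $c_\nu$. Applying Krull's theorem to the truncations of
the expansion gives analytic germs $H_1,\dots,H_l$ with
\begin{equation}
F(z,\xi)=\sum_{j=1}^lc_{\nu_j}(z)H_j(z,\xi).
\label{eq:division}
\end{equation}
For all $i$ and $j$, replace the coefficient of $\xi^{\nu_i}$ in $H_j$ by
$1$ if $i=j$ and by $0$ otherwise. The $H_j$ remain analytic, and
\eqref{eq:division} remains true, since the coefficient of $\xi^{\nu_i}$ is
$c_{\nu_i}$ on both sides and no other coefficient has changed. Define
\begin{equation*}
H((z,b),\xi)\triangleq\sum_{j=1}^lb_jH_j(z,\xi),\qquad b\in\R^l .
\end{equation*}
The coefficient of $\xi^{\nu_i}$ in $H$ is $b_i$, so $H((0,b),\cdot)$ is a
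nonzero germ for every unit vector $b$. Write
$(c_{\nu_1},\dots,c_{\nu_l})(z)=h(z)b(z)$ with $h(z)\ge0$ and
$\norm{b(z)}=1$. Then $h$ is bounded near the origin and
\begin{equation}
F(z,\xi)=h(z)\,H((z,b(z)),\xi).
\label{eq:polar}
\end{equation}

Fix a unit vector $b^0$. After a rotation of $\xi$, the germ
$H((0,b^0),\cdot)$ does not vanish identically on the last axis. With
$\xi=(\xi',\xi_p)$, preparation gives
\begin{equation*}
H=U\cdot a((z,b),\xi')^\top v(\xi_p),\quad
v(\xi_p)\triangleq\tfrac12[1,\xi_p,\dots,\xi_p^{m-1}]^\top
\end{equation*}
on a small closed box around $((0,b^0),0)$, where $a$ is analytic, $|U|$ is
bounded above and away from zero, and $\norm{v}\le1$. The maps $A_q$ built
from $a$ are analytic families with $p-1$ parameters, so each $D(A_q)$ is
finite by the induction hypothesis. Lemma~\ref{lem:eliminate} and
Lemma~\ref{lem:rules}(b),(c) show that $D(H)$ is finite on the box.

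The $b$-factors of finitely many such boxes cover the unit sphere. Let
$\Z_0$ and $\Xi_0$ be the intersections of their $z$-factors and of their
$\xi$-factors, the latter in the original coordinates. By
Lemma~\ref{lem:rules}(a), $D(H)$ is finite for $z\in\Z_0$, $\norm{b}=1$,
and $\xi\in\Xi_0$. By \eqref{eq:polar} and Lemma~\ref{lem:rules}(b),(c),
$D(F)$ is finite on the neighborhood $\Z_0\times\Xi_0$.
\end{proof}

\begin{lemma}\label{lem:total}
For an analytic family $F$, the sensitivities \eqref{eq:sens} of every
finite list satisfy $\sum_ks_k\le D(F)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:log} to the list repeated $J$ times. In the $j$th
repetition each denominator is at most $1+jL(\xi)$, so
\begin{equation*}
\sum_{j=1}^J\frac1j\sum_k\sup_{\xi}
\frac{w_k\norm{F(z_k,\xi)}^2}{1/j+L(\xi)}
\le D(F)\log\Big(1+J\sum_kw_k\Big).
\end{equation*}
The inner sum increases to $\sum_ks_k$ as $j\to\infty$. Divide by $\log J$
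and let $J\to\infty$.
\end{proof}

\subsection{Stacks of Fixed Size}
To an analytic family $F$, associate the analytic family
\begin{equation}
G(z,(\xi,\xi',\lambda,\lambda'))\triangleq
\lambda F(z,\xi)-\lambda'F(z,\xi'),
\label{eq:G}
\end{equation}
where $\xi,\xi'\in\Xi$ and $\lambda,\lambda'\in[0,1]$, and let
$\bar D\triangleq\max\{1,D(G)\}$. Then $D(F)\le\bar D<\infty$.

\begin{theorem}\label{thm:fixed}
For every analytic family $F$ there is a constant $C$ with the following
property. Let $\gamma,\beta\in(0,1)$ and
\begin{equation}
N\ge C\gamma^{-2}\log\frac{2}{\gamma\beta}.
\label{eq:N}
\end{equation}
Run the replacement law on a list $(z_k,w_k)_{k=1}^T$ of any length, chosen
independently of the coins. Let $L$ and $\hat L$ be the losses of the list
and of the resulting stack. With probability at least $1-\beta$,
\begin{equation}
(1-\gamma)L(\xi)\le\hat L(\xi)\le(1+\gamma)L(\xi),
\qquad\forall\,\xi\in\Xi .
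\label{eq:faithful}
\end{equation}
In particular, every finite list has a reweighted sublist with at most $N$
entries that satisfies \eqref{eq:faithful}.
\end{theorem}
\begin{proof}
Let $\hat w_k$ be the current mass of the $k$th sample, taken to be $w_k$
before its arrival and $0$ after its deletion. As the coins are flipped,
each $\hat w_k$ is a nonnegative martingale, and the number of flips is
almost surely finite. For a function $g$ on the samples, let
$\norm{g}_w^2\triangleq\sum_kw_k\norm{g(z_k)}^2$, and define
$\norm{g}_{\hat w}$ likewise. If $L(\xi)=0$, then $\hat L(\xi)=0$. It
therefore suffices to control $\norm{g}_{\hat w}$ on
\begin{equation*}
\mathcal U\triangleq\{F(\cdot,\xi)/\sqrt{L(\xi)}:L(\xi)>0\}.
\end{equation*}
Put $\gamma_0\triangleq\gamma/8$ and $\eta\triangleq\bar D/N$, and take $C$
large enough that $\eta\le1$.

First fix $g\in\mathcal U$. Let $b_k\triangleq\hat w_k\norm{g(z_k)}^2$,
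with initial value $b_k^0$, and let $Y\triangleq\sum_kb_k$, with initial
value $1$. By Lemma~\ref{lem:total} applied to the stack, a selected entry
has sensitivity at most $\eta$, so $b_k\le\eta Y$ just before its flip.
Stop at the first flip after which $|Y-1|>\gamma_0$. Up to and including
that flip, $Y\le4$, and every entry that has been flipped satisfies
$b_k,b_k^0\le4\eta$. For $\tau=\pm\gamma_0/(32\eta)$, consider
\begin{equation*}
R\triangleq\prod_{k\text{ flipped so far}}
\frac{1+\tau b_k}{1+\tau b_k^0}.
\end{equation*}
A flip replaces one factor $1+\tau b_k$ by $1$ or by $1+2\tau b_k$ with
equal probability, so the stopped process $R$ is a positive martingale
starting at $1$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, and since
the sum of $b_k^2$ over the flipped entries is at most $16\eta$,
\begin{equation*}
\log R\ge\tau(Y-1)-16\eta\tau^2 .
\end{equation*}
If $|Y-1|>\gamma_0$, the right side exceeds $\gamma_0^2/(64\eta)$ for one
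sign of $\tau$. The maximal inequality for nonnegative martingales then
shows that the final masses satisfy
\begin{equation}
\Pr\big\{\big|\norm{g}_{\hat w}^2-1\big|>\gamma_0\big\}
\le2e^{-\gamma_0^2N/(64\bar D)} .
\label{eq:single}
\end{equation}

Next, let $s_k$ be the sensitivities of the complete list for the family
$G$, and let $h_k\triangleq s_k/w_k$. Every element $g$ of $\mathcal U$ or
of $\mathcal U-\mathcal U$ is a multiple of a member of $G$, so
\begin{equation}
\norm{g(z_k)}^2\le h_k\norm{g}_w^2,\qquad\sum_kw_kh_k\le\bar D,
\label{eq:envelope}
\end{equation}
where the second bound is Lemma~\ref{lem:total}. By Fatou's lemma, the
final value of $\sum_k\hat w_kh_k$ has mean at most $\bar D$. By Markov's
inequality, with probability at least $1-\beta/2$,
\begin{equation}
\norm{g-g'}_{\hat w}\le\sqrt{2\bar D/\beta}\,\norm{g-g'}_w,
\qquad\forall\,g,g'\in\mathcal U .
\label{eq:lipschitz}
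\end{equation}

It remains to cover $\mathcal U$. Each component $F_i$ of $F$ extends
analytically to a finite union of closed boxes. The sets
$\{(z,s):s<\lambda F_i(z,\xi)\}$, indexed by $\xi$ and $\lambda\in\R$, are
thus traces of a family definable in the o-minimal structure
$\R_{\mathrm{an}}$ \cite{Denef1988}, and so they have finite
Vapnik--Chervonenkis (VC) dimension \cite{Laskowski1992}. If the subgraphs
of a class of functions have VC dimension at most $V$ and $E$ is an envelope
of the class, then for every finite measure and every $\rho\in(0,1)$ the
class is covered by $C_V\rho^{-2V}$ balls of $L^2$ radius
$\rho\norm{E}_{L^2}$ \cite[Theorem~2.6.7]{vdVW1996}. Apply this to each
component of $\mathcal U$ with the envelope $\sqrt{h_k}$ from
\eqref{eq:envelope}. It follows that $\mathcal U$ contains a $\rho$-net for
$\norm{\cdot}_w$ with at most $(C_1/\rho)^{C_1}$ elements, where $C_1$ does
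not depend on the list.

Take $\rho\triangleq\gamma_0\sqrt{\beta/(2\bar D)}$. For $C$ large in
\eqref{eq:N}, the bound \eqref{eq:single} and a union bound give
$|\norm{g}_{\hat w}-1|\le\gamma_0$ on the whole net with probability at
least $1-\beta/2$. Together with \eqref{eq:lipschitz}, this yields
$|\norm{g}_{\hat w}-1|\le\gamma/4$ on $\mathcal U$. Squaring gives
\eqref{eq:faithful}.
\end{proof}

\begin{remark}\label{rem:gramian}
Take $F=F_1$. Setting $v=0$ in \eqref{eq:faithful} shows that the squared
prediction error is preserved at every $\theta\in\Theta$. Setting $v_0=0$
shows that the Gramian
$\Phi(\theta)\triangleq\sum_kw_k\J^\top(X_k,\theta)\J(X_k,\theta)$ of the
record and the Gramian $\hat\Phi(\theta)$ of the stack satisfy
\begin{equation*}
(1-\gamma)\Phi(\theta)\preceq\hat\Phi(\theta)\preceq(1+\gamma)\Phi(\theta),
\qquad\forall\,\theta\in\Theta .
\end{equation*}
Thus the rank is preserved, and every eigenvalue, however small, is
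preserved within a factor $1\pm\gamma$. Whatever excitation the record has
at weights visited later, the stack has as well.
\end{remark}

The following uniform-norm version is used below. Its first step extends
the design bound of Kiefer and Wolfowitz \cite{Kiefer1960} to analytic
models.

\begin{lemma}\label{lem:sup}
For every analytic family $F$ there is an integer $N_0$ such that every
finite $Q\subset\Z$ has a subset $Q'$ with $|Q'|\le N_0$ and
\begin{equation*}
\max_{z\in Q}\norm{F(z,\xi)}\le2\sqrt{D(F)}\max_{z\in Q'}\norm{F(z,\xi)},
\quad\forall\,\xi\in\Xi .
\end{equation*}
\end{lemma}
\begin{proof}
Let $Q$ be nonempty. For a probability vector $\mu$ on $Q$, let $L_\mu$ be
the loss with masses $\mu$. For $z\in Q$, let $K_z$ be the closed set of
those $\mu$ for which $\norm{F(z,\xi)}^2\le D(F)L_\mu(\xi)$ for all $\xi$.
By Lemma~\ref{lem:total}, each $\mu$ lies in $K_z$ for some $z$ in its
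support. The Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM1929} states
that closed subsets of a simplex with this covering property have a common
point $\mu$. Apply Theorem~\ref{thm:fixed} to the support of $\mu$ with
$\gamma=1/2$ and $\beta=1/4$. By Markov's inequality, the final stack has
total mass at most $2$ with probability at least $1/2$. Hence some outcome,
with sample set $Q'$, satisfies
$L_\mu\le2\hat L\le4\max_{Q'}\norm{F}^2$ on $\Xi$.
\end{proof}

\subsection{Stacks Recorded in Closed Loop}

\begin{theorem}\label{thm:threshold}
For every analytic family $F$ and $\gamma\in(0,1]$ there is a constant
$C_\gamma$ such that, for every $\delta\in(0,1]$, the threshold law records
at most
\begin{equation}
C_\gamma\log(2/\delta)
\label{eq:count}
\end{equation}
samples in total. The presented samples and the test sets may depend on the
stack in any way. If the test set is always $\Xi$, then at all times every
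sample $z$ presented so far satisfies
\begin{equation}
\norm{F(z,\xi)}\le(1+\gamma)\max\{\delta,M(\xi)\},
\qquad\forall\,\xi\in\Xi .
\label{eq:uniform}
\end{equation}
\end{theorem}
\begin{proof}
The bound \eqref{eq:uniform} follows from \eqref{eq:trigger}, since $M$
never decreases. To prove \eqref{eq:count}, let $z_1,\dots,z_T$ be the
first $T$ recorded samples, let $\xi_k$ be a parameter at which $z_k$
passed the test, and put
\begin{equation*}
m_k\triangleq\max\Big\{\delta,\max_{j<k}\norm{F(z_j,\xi_k)}\Big\},\qquad
g_k\triangleq\frac{F(\cdot,\xi_k)}{m_k}.
\end{equation*}
Then
\begin{equation}
\norm{g_k(z_k)}\ge1+\gamma,\qquad\norm{g_k(z_j)}\le1\quad(j<k).
\label{eq:ladder}
\end{equation}
Let $\kappa\triangleq2\sqrt{\bar D}$ and
$\delta'\triangleq\gamma\delta/(2\kappa)$. Proceeding in order, call an
index $k$ \emph{major} if some member $g$ of the family \eqref{eq:G}
satisfies
\begin{equation}
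\norm{g(z_k)}\ge\kappa\max\Big\{\delta',
\max_{j<k,\ j\text{ major}}\norm{g(z_j)}\Big\}.
\label{eq:major}
\end{equation}

The major indices are counted first. Let there be $T'$ of them, and give
the $i$th one the mass $\eta(1+\eta)^{i-1}/\delta'^2$, where
$\eta\triangleq\kappa^{-2}$. Take $g$ as in \eqref{eq:major} for the $i$th
major index, and let $m\ge\delta'$ be the outer maximum there. One plus the
loss of $g$ on the earlier major samples is at most
\begin{equation*}
\frac{m^2}{\delta'^2}\Big(1+\sum_{j<i}\eta(1+\eta)^{j-1}\Big)
=\frac{m^2}{\delta'^2}(1+\eta)^{i-1},
\end{equation*}
and the $i$th major sample contributes at least this much. Each term of
\eqref{eq:log} for $G$ is therefore at least $1/2$. One plus the total mass
is at most $(1+\eta)^{T'}/\delta'^2$, so
$T'/2\le\bar D(\eta T'+2\log(1/\delta'))$. Since $\bar D\eta=1/4$,
\begin{equation}
T'\le8\bar D\log(1/\delta').
\label{eq:majors}
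\end{equation}

Now consider a run of consecutive indices none of which is major. Let $Q$
be the set of major samples that precede the run, and let $Q'$ and $N_0$ be
given by Lemma~\ref{lem:sup} for $G$. For $k<k'$ in the run, the function
$g\triangleq\delta(g_k-g_{k'})$ is a member of $G$, because $\delta/m_k$
and $\delta/m_{k'}$ lie in $[0,1]$. By \eqref{eq:ladder} and the failure of
\eqref{eq:major},
\begin{equation*}
\gamma\delta\le\norm{g(z_k)}
<\kappa\max\Big\{\delta',\kappa\max_{z\in Q'}\norm{g(z)}\Big\}.
\end{equation*}
Since $\kappa\delta'<\gamma\delta$, it follows that
$\max_{Q'}\norm{g_k-g_{k'}}>\gamma/\kappa^2$. By \eqref{eq:ladder}, the
restrictions of these $g_k$ to $Q'$ lie in the unit ball of a normed space
of dimension at most $nN_0$. Comparing volumes, the run has at most
$B\triangleq(1+2\kappa^2/\gamma)^{nN_0}$ elements. Hence
$T\le(T'+1)(B+1)$, and \eqref{eq:majors} gives \eqref{eq:count}.
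\end{proof}

\begin{theorem}\label{thm:loop}
Consider \eqref{eq:plant} with the input \eqref{eq:control} and the
observer \eqref{eq:observer}. Let Assumption~\ref{ass:analytic} and
\eqref{eq:gains} hold, and let $\norm{\zeta(t_0)}<\chi$. From $t_\Delta$
on, run the threshold law for $F_0$ in continuous time with the test set
$\{\hat\theta(t)\}$. Let $\hat\theta(t)\in\Theta$ be generated by any law
that is continuous in time, apart from possible resets immediately after a
recording.
\begin{enumerate}
\item[(a)] At most $C_\gamma\log(2/\delta)$ samples are recorded on
$[t_\Delta,\infty)$, and for all $t\ge t_\Delta$,
\begin{equation}
\norm{\tilde f(t)}\le\delta_\Delta
+(1+\gamma)\max\{\delta,M(\hat\theta(t))\}.
\label{eq:certificate}
\end{equation}
\item[(b)] Suppose that $\hat\theta$ is reset to a minimizer of $M$ over
$\Theta$ after each recording and is held until the next one. Then there
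are at most $C_\gamma\log(2/\delta)$ resets, and for all $t\ge t_\Delta$,
\begin{align}
\norm{\tilde f(t)}&\le\varrho\triangleq\delta_\Delta
+(1+\gamma)\max\{\delta,\bar\varepsilon+\delta_\Delta\},
\label{eq:best}\\
\norm{\zeta(t)}^2&\le\norm{\zeta(t_\Delta)}^2e^{-2\alpha_1(t-t_\Delta)}
+\frac{\varrho^2}{2\alpha_1k_1}.
\label{eq:tracking}
\end{align}
\end{enumerate}
At a recording instant, all quantities are evaluated after the update.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:loop}, every presented sample lies in the compact domain
of $F_0$. Immediately after $z(t)$ is recorded,
$\norm{F_0(z(t),\theta)}\le M(\theta)$ for every $\theta$, so
\eqref{eq:trigger} fails strictly, whatever reset is made. By continuity,
successive recording instants are distinct. Theorem~\ref{thm:threshold}
bounds their number, so they do not accumulate and Lemma~\ref{lem:loop}
applies for all time. Between these instants \eqref{eq:trigger} fails at
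$\hat\theta(t)$. Since $\tilde f=(f(X)-y)+F_0(z,\hat\theta)$, this proves
\eqref{eq:certificate}.

In case (b), every recorded sample satisfies
$\norm{F_0(z_i,\theta^*)}\le\bar\varepsilon+\delta_\Delta$. Hence
$M(\hat\theta)\le M(\theta^*)\le\bar\varepsilon+\delta_\Delta$, which gives
\eqref{eq:best}. Substituting \eqref{eq:best} into \eqref{eq:iss} and
integrating gives \eqref{eq:tracking}.
\end{proof}

\begin{remark}
Part (a) covers projected update laws such as those of
\cite{Hart2025,Papi2026} when they are fed by this stack, and the right side
of \eqref{eq:certificate} is available online. Part (b) assumes a global
fit of the stack. Its content is the number of updates: after the last one,
a frozen network satisfies \eqref{eq:best} for all later times, whatever
the reference and the initial weights.
\end{remark}

\begin{remark}
Exponential convergence survives without excitation if the errors are
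ordered by size instead of time. Suppose that $y_k=\Psi(X_k,\theta^*)$
exactly, and that each $\hat\theta_k\in\Theta$ interpolates all earlier
samples. The samples with $\norm{F_0(z_k,\hat\theta_k)}\ge2\delta$ pass the
test \eqref{eq:trigger} with $\gamma=1$, so \eqref{eq:count} bounds their
number for every $\delta$. The $j$th largest prediction error is therefore
at most $Ce^{-j/C}$, along every sequence in $\Omega$.
\end{remark}

\begin{remark}
The eluder dimension \cite{Russo2013} of a scalar analytic family at
accuracy $\delta\le1$ is $O(\log(2/\delta))$, as for a linear model. Indeed,
an eluder sequence has a scale $\delta_1\ge\delta$ such that, for each $k$,
some difference of two members exceeds $\delta_1$ at $z_k$ and has squared
sum at most $\delta_1^2$ on the earlier samples. With $w_k=\delta_1^{-2}$,
each term of \eqref{eq:log} for $G$ is at least $1/3$, so
$T\le3\bar D\log(1+T/\delta^2)$.
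\end{remark}

\section{Examples}\label{sec:examples}
\subsection{Setup}
The limits of the results are shown by exact examples. Consider a network
with one hidden layer of $m$ neurons and activation $\phi$. Only weights
for which the first output is
\begin{equation*}
c_0+\sum_{j=1}^mc_j\phi(v_j^\top X+d_j)
\end{equation*}
and the other outputs vanish are used. The record consists of distinct unit
vectors $X_1,\dots,X_T\in\R^{2n}$ with labels $y_k=0$ and unit masses. A
reweighted sublist is called \emph{faithful} if it satisfies
\eqref{eq:faithful} for $F_0$ with $\gamma=1/2$.

\begin{proposition}\label{prop:lower}
In each of the following cases, a faithful sublist contains all $T$
samples.
\begin{enumerate}
\item[(a)] $\phi$ vanishes on $(-\infty,0]$ and is positive on
$(0,\infty)$, while $\bar\theta>0$ and the record are arbitrary.
\item[(b)] $\phi=\tanh$, the weights are unrestricted, and the record is
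arbitrary.
\item[(c)] $\phi=\tanh$, $m=2n$, $\bar\theta>0$ is arbitrary, and the record
is a suitable one with $T=\lfloor e^{n/8}\rfloor$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $X_k$ is omitted, and choose $d<1$ larger than every
$X_k^\top X_j$ with $j\ne k$. In case (a), for small $\lambda>0$, the
network $\lambda\phi(\lambda(X_k^\top X-d))$ has weights in $\Theta$ and is
nonzero on the record only at $X_k$. Thus $\hat L=0<L$. In case (b), the
network $1+\tanh(\lambda(X_k^\top X-d))$ gives $L\to4$ and $\hat L\to0$ as
$\lambda\to\infty$.

For (c), draw the $X_j$ independently and uniformly from
$\{\pm(2n)^{-1/2}\}^{2n}$. By Hoeffding's inequality, a given pair violates
$|X_i^\top X_j|\le1/2$ with probability at most $2e^{-n/4}$, so some draw
has no violation. By the Vandermonde determinant, there are arbitrarily
small $c_1,\dots,c_m$ for which $\sum_jc_jj^{2i-1}$ vanishes for
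$1\le i<m$ but not for $i=m$. All odd Taylor coefficients of $\tanh$ are
nonzero. Hence, as $\lambda\to0$, the admissible networks
$\sum_jc_j\tanh(j\lambda X_k^\top X)$ converge after rescaling to
$(X_k^\top X)^{2m-1}$. Since \eqref{eq:faithful} is homogeneous, it holds
for this limit. Testing \eqref{eq:faithful} on a constant network shows
that the sublist has total mass at most $3T/2$. For the limit function,
$L\ge1$ and $\hat L\le\frac32T\,4^{1-2m}<\frac12$, a contradiction.
\end{proof}

\subsection{Discussion}
Case (a) includes the rectified linear unit and some infinitely
differentiable activations, so analyticity cannot be weakened to smoothness
in Theorem~\ref{thm:fixed}. Case (b) shows that the weight bound is also
needed. Both failures already occur for samples on a circle.

In case (c), $n_\theta=O(n^2)$, yet $\lfloor e^{n/8}\rfloor$ slots are
required. For a linear model with $n$ outputs, a number of slots
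proportional to $n_\theta$ suffices \cite{Batson2012,Silva2016}. Thus the
independence of the stack size from the trajectory carries over to analytic
DNNs, but proportionality to the number of weights does not.

The logarithms are sharp. The constant family with unit masses attains the
order of \eqref{eq:log}. For \eqref{eq:count}, take weights at which
$\Psi\equiv0$ and present labels of norm $\delta(1+2\gamma)^k\le1$,
$k=1,2,\dots$. A law that never deletes and maintains \eqref{eq:uniform}
must record each of them, and their number is of order $\log(1/\delta)$.

\section{Conclusion}\label{sec:conclusion}
The logarithmic inequality of recursive least squares and the bound on total
leverage were extended to all real analytic models on compact domains. For
a DNN with analytic activations and bounded weights, they imply that every
bounded record has a stack of fixed size that preserves its loss and its
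Jacobian Gramian at all weights, and that a randomized law finds such a
stack online with high probability when the data do not depend on its
coins. In closed loop, a test at the current weights bounds the prediction
error by the recorded error, up to a tolerance $\delta$ and a factor
$1+\gamma$, with $O(\log(1/\delta))$ samples in total. No excitation
condition is involved. Two problems remain open: to bound $D(F)$ explicitly
in terms of the architecture, and to decide whether a deterministic law
with a fixed number of slots and zero tolerance exists in closed loop.

\begin{thebibliography}{99}

\bibitem{Patil2022}
O.~S. Patil, D.~M. Le, M.~L. Greene, and W.~E. Dixon, ``Lyapunov-derived
control and adaptive update laws for inner and outer layer weights of a deep
neural network,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp. 1855--1860,
2022.

\bibitem{PatilComposite}
O.~S. Patil, E.~J. Griffis, W.~A. Makumi, and W.~E. Dixon, ``Simultaneous
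online system identification and control using composite adaptive
Lyapunov-based deep neural networks,'' arXiv:2311.13056.

\bibitem{Chowdhary2013}
G.~Chowdhary, T.~Yucelen, M.~M\"uhlegg, and E.~N. Johnson, ``Concurrent
learning adaptive control of linear systems with exponentially convergent
bounds,'' \emph{Int. J. Adapt. Control Signal Process.}, vol.~27, no.~4,
pp. 280--301, 2013.

\bibitem{Hart2025}
R.~G. Hart, O.~S. Patil, Z.~I. Bell, and W.~E. Dixon, ``Concurrent learning
for system identification and control using Lyapunov-based deep neural
networks,'' \emph{IEEE Control Syst. Lett.}, vol.~9, pp. 2957--2962, 2025.

\bibitem{Papi2026}
H.~Papi and O.~S. Patil, ``Nesterov-accelerated concurrent learning for
Lyapunov-based deep neural networks,'' arXiv preprint, Oct. 2026.

\bibitem{LaiWei1982}
T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression
models with applications to identification and control of dynamic
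systems,'' \emph{Ann. Statist.}, vol.~10, no.~1, pp. 154--166, 1982.

\bibitem{Abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for
linear stochastic bandits,'' in \emph{Adv. Neural Inf. Process. Syst.},
vol.~24, 2011.

\bibitem{Batson2012}
J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan
sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, pp. 1704--1721, 2012.

\bibitem{Kelner2013}
J.~A. Kelner and A.~Levin, ``Spectral sparsification in the semi-streaming
setting,'' \emph{Theory Comput. Syst.}, vol.~53, no.~2, pp. 243--262, 2013.

\bibitem{Kyng2017}
R.~Kyng, J.~Pachocki, R.~Peng, and S.~Sachdeva, ``A framework for analyzing
resparsification algorithms,'' in \emph{Proc. ACM-SIAM Symp. Discrete
Algorithms}, 2017.

\bibitem{Chowdhary2011}
G.~Chowdhary and E.~Johnson, ``A singular value maximizing data recording
algorithm for concurrent learning,'' in \emph{Proc. Amer. Control Conf.},
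2011.

\bibitem{Langberg2010}
M.~Langberg and L.~J. Schulman, ``Universal $\varepsilon$-approximators for
integrals,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2010.

\bibitem{Feldman2011}
D.~Feldman and M.~Langberg, ``A unified framework for approximating and
clustering data,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2011.

\bibitem{Russo2013}
D.~Russo and B.~Van~Roy, ``Eluder dimension and the sample complexity of
optimistic exploration,'' in \emph{Adv. Neural Inf. Process. Syst.},
vol.~26, 2013.

\bibitem{Kong2021}
D.~Kong, R.~Salakhutdinov, R.~Wang, and L.~F. Yang, ``Online sub-sampling
for reinforcement learning with general function approximation,'' 2021,
arXiv:2106.07203.

\bibitem{Li2022}
G.~Li, P.~Kamath, D.~J. Foster, and N.~Srebro, ``Understanding the eluder
dimension,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~35, 2022.

\bibitem{Munteanu2018}
A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~P. Woodruff, ``On coresets
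for logistic regression,'' in \emph{Adv. Neural Inf. Process. Syst.},
vol.~31, 2018.

\bibitem{Sontag2002}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$
experiments are enough for identification,'' \emph{J. Nonlinear Sci.},
vol.~12, pp. 553--583, 2002.

\bibitem{Roytwarf1997}
N.~Roytwarf and Y.~Yomdin, ``Bernstein classes,'' \emph{Ann. Inst. Fourier},
vol.~47, no.~3, pp. 825--858, 1997.

\bibitem{Grohs2026}
P.~Grohs and M.~Tr\"odler, ``Full rank and stable sampling of $\tanh$
networks,'' 2026, arXiv:2611.25867.

\bibitem{Srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger, ``Gaussian process
optimization in the bandit setting: No regret and experimental design,'' in
\emph{Proc. Int. Conf. Mach. Learn.}, 2010.

\bibitem{Denef1988}
J.~Denef and L.~van~den Dries, ``$p$-adic and real subanalytic sets,''
\emph{Ann. of Math.}, vol. 128, no.~1, pp. 79--138, 1988.

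\bibitem{Ruiz1993}
J.~M. Ruiz, \emph{The Basic Theory of Power Series}. Braunschweig, Germany:
Vieweg, 1993.

\bibitem{Laskowski1992}
M.~C. Laskowski, ``Vapnik--Chervonenkis classes of definable sets,''
\emph{J. London Math. Soc.}, vol.~45, no.~2, pp. 377--384, 1992.

\bibitem{vdVW1996}
A.~W. van~der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical
Processes}. New York, NY, USA: Springer, 1996.

\bibitem{Kiefer1960}
J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,''
\emph{Canad. J. Math.}, vol.~12, pp. 363--366, 1960.

\bibitem{KKM1929}
B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, ``Ein Beweis des
Fixpunktsatzes f\"ur $n$-dimensionale Simplexe,'' \emph{Fund. Math.},
vol.~14, pp. 132--137, 1929.

\bibitem{Silva2016}
M.~K. de~Carli~Silva, N.~J.~A. Harvey, and C.~M. Sato, ``Sparse sums of
positive semidefinite matrices,'' \emph{ACM Trans. Algorithms}, vol.~12,
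no.~1, 2016.

\end{thebibliography}

\end{document}
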